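# The Price of Minimal Assumptions in Covariate-Adjusted Area Under the Curve Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The area under the curve (AUC) of the mean cumulative function, like the restricted mean survival time (RMST), can be estimated without covariates when censoring is independent of the outcome. Regulatory guidance asks that covariate adjustment require essentially nothing more. Existing adjustments that comply can be arbitrarily inefficient, while existing efficient adjustments assume independence given the covariates, which is a different condition. We determine what compliance costs when censoring is administrative. We derive the semiparametric efficiency bound under marginal independence alone, for recurrent events with a terminal event. An estimator that uses the entry date as a covariate attains the bound under a second moment condition, with the same limit under simple and stratified permuted block randomization. We then prove that the cost is bounded. If the enrollment rate is constant or declining, the estimator has Pitman efficiency at least 3/4 relative to the best procedure that makes the additional assumption. This holds for the RMST under every joint distribution of survival time and covariates, where the constant is sharp, and for a class of frailty models for recurrent events with death. For arbitrary enrollment patterns, we determine the worst-case efficiency for the RMST up to a constant factor.

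**Keywords:** Area Under the Curve · Covariate Adjustment · Recurrent Events · Semiparametric Efficiency · Staggered Entry

## 1 Introduction

Trials in chronic disease often record repeated events, such as hospitalizations, that are stopped by death. Claggett et al. (2022) proposed summarizing such data by the area under the mean cumulative function (MCF). This estimand needs no proportionality assumption, and for a single event it is equivalent to the RMST. The estimator of Ghosh and Lin (2000) is consistent for it when censoring is independent of the outcome within each arm.

Baseline covariates can make the comparison more precise. The FDA (2023) asks that an adjusted analysis be valid under approximately the same minimal assumptions as the unadjusted one. Following Ye et al. (2024), Sun et al. (2024) met this requirement for the AUC by regressing the Ghosh–Lin influence function on covariates. Their estimator is asymptotically at least as precise as the unadjusted estimator. They did not ask how far it is from the best estimator that meets the requirement.

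Another line of work gains more precision by using covariates to predict the censored part of the outcome (Robins and Rotnitzky, 1992; Lu and Tsiatis, 2008; Díaz et al., 2019; Baer et al., 2023; Kim et al., 2026). It assumes that censoring is independent of the outcome given the covariates, or independent of both. Neither condition follows from marginal independence. Suppose that a prognostic biomarker is recalibrated halfway through enrollment. Early and late entrants have the same prognosis, so the unadjusted analysis is valid. Early and late entrants with the same biomarker reading do not, so conditional independence fails. It is therefore natural to ask how much precision is lost by declining the additional assumption.

We answer this question for censoring caused by staggered entry and a common closing date. Theorem 1 gives the efficiency bound under marginal independence and an estimator that attains it. Theorem 2 shows that this assumption permits exactly the additive use of covariates and event history in predicting censored outcomes. Theorem 3, the main result, shows that in standard settings the resulting loss of efficiency is at most one quarter, however the covariates act. Adjustment that ignores the entry date has no such guarantee. To our knowledge, neither the bound nor this comparison has been obtained before.

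Several of our tools have precedents. Censoring-unbiased outcomes go back to Koul et al. (1981) and Leurgans (1987), and Cortese and Scheike (2022) used event history to improve the Ghosh–Lin estimator. Reaching a bound through a growing list of moment conditions follows Chamberlain (1987). Our model resembles the known-marginals model of Bickel et al. (1991). Armstrong (2022) showed that efficiency bounds extend to general randomization schemes.

Section 2 presents the bound and the estimator, and Section 3 compares efficiencies. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Area Under the Mean Cumulative Function

### 2.1 Data and estimand

Let $D$ be the time of death and $N^*(t)$ the number of events by time $t$, which is constant after $D$. Fix a window $\tau$. Write $H_t$ for the history of events and death on $[0,t\wedge\tau)$, and $O=H_\tau$ for the complete outcome. A subject's area is
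$$Y=\int_0^\tau N^*(t)\,dt=\int_0^\tau(\tau-u)\,dN^*(u).$$
Let $O(a)$ be the potential outcome in arm $a\in\{0,1\}$, and let $\mathbb E_a$ denote expectation with $O=O(a)$. The AUC is $U_a=\mathbb E_aY$, and the estimand is $\Delta=U_1-U_0$. If death is the only event counted, then $\tau-U_a$ is the RMST.

The censoring time $C>0$ is the time from entry to a fixed closing date, so it is known at baseline. Its law $Q$ is continuous and unknown. Put $G(t)=\mathbb P(C\ge t)$ and $W=(X,C)$, where $X\in\mathbb R^p$ contains the baseline covariates. The vectors $\{W_i,O_i(0),O_i(1)\}$, $i=1,\dots,n$, are independent and identically distributed. For each subject we observe $W_i$, the treatment indicator $I_i$, and the history $H_{C_i}$ under the assigned arm.

We assume throughout that $G(\tau)>0$, that $\mathbb E_aY^2<\infty$, and that the following two conditions hold.

**(M)** $C$ is independent of $O(a)$ for $a=0,1$. The dependence of $X$ on $C$ and on the outcomes is unrestricted.

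**(R)** The assignments are generated from $W_1,\dots,W_n$ and external randomness by a known rule. Given $W_1,\dots,W_n$, each $I_i$ has mean $\pi_1\in(0,1)$, and the eigenvalues of the covariance matrix of $(I_1,\dots,I_n)$ are at most a constant $\kappa$.

Condition (R) bounds the accidental bias of Efron (1971). It holds for simple randomization, matched pairs, and stratified permuted blocks of fixed size, whose covariance matrices are block diagonal. It allows blocks to be filled in order of entry. We write $\pi_0=1-\pi_1$ and $\Lambda=I/\pi_1-(1-I)/\pi_0$.

### 2.2 Nonparametric Covariate Adjustment

#### 2.2.1 Preparation

A *derived outcome* for arm $a$ is a square-integrable function $f(O,C)$ that depends on $O$ only through $H_C$ and satisfies
$$\int f(O,c)\,dQ(c)=Y\quad\text{almost surely}.$$
It may not depend on $X$. Let $\mathcal F_a$ be the set of derived outcomes. Two examples are $Y\,\mathbb I(C\ge\tau)/G(\tau)$ and the Ghosh–Lin influence function plus $U_a$. Define
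$$V_M=\inf_{f_0\in\mathcal F_0,\,f_1\in\mathcal F_1}\left[\sum_{a=0}^1\frac{\mathbb E\operatorname{Var}_a(f_a\mid W)}{\pi_a}+\operatorname{Var}\{\mathbb E_1(f_1\mid W)-\mathbb E_0(f_0\mid W)\}\right].\tag{1}$$

#### 2.2.2 Covariate-Adjusted AUCs

Let $B_0=[\tau,\infty)$, and abbreviate $\mathbb I(C\in B)$ to $1_B$. Let $\tilde\Delta$ be the difference between arms in the mean of $Y$ among subjects with $C\in B_0$. Its influence function is
$$\varphi_0=\Lambda\,(Y-U_I)\,1_{B_0}/G(\tau).$$

We adjust $\tilde\Delta$ with two kinds of statistics that estimate zero under (M) and (R). Write $\mathbb P_{n,a}g=(n\pi_a)^{-1}\sum_{i:I_i=a}g_i$.

*Contrasts between arms.* Let $g(W)$ be the indicator of a rectangle with rational corners. Set
$$J=\mathbb P_{n,1}g-\mathbb P_{n,0}g,\qquad\varphi=\Lambda g(W).$$

*Contrasts between entry cohorts.* Fix an arm $a$ and an interval $B=(t,t']$ with rational $0\le t<t'$. Let $\xi$ be the indicator of an intersection of finitely many (possibly no) events $\{N^*(s)\le k\}$ and $\{D>s\}$, with integer $k$ and rational $s<t\wedge\tau$. Set
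$$J=\mathbb P_{n,a}(\xi1_B)\,\mathbb P_{n,a}1_{B_0}-\mathbb P_{n,a}(\xi1_{B_0})\,\mathbb P_{n,a}1_B,$$
$$\varphi=\frac{\mathbb I(I=a)}{\pi_a}(\xi-\mathbb E_a\xi)\{Q(B_0)1_B-Q(B)1_{B_0}\}.$$

List all these pairs as $(J_k,\varphi_k)$, $k\ge1$, in any fixed order. For $k\ge0$, form $\hat\varphi_k$ by replacing $Q$ with its empirical version, and $U_a$ and $\mathbb E_a\xi$ with the means among arm-$a$ subjects with $C\in B_0$. Put $K=\lceil\log n\rceil$, and let $\hat\beta$ minimize
$$\frac1n\sum_{i=1}^n\Big(\hat\varphi_{0i}-\sum_{k=1}^K\beta_k\hat\varphi_{ki}\Big)^2+\frac1K\sum_{k=1}^K\beta_k^2.\tag{2}$$
The adjusted estimator is $\hat\Delta=\tilde\Delta-\sum_{k=1}^K\hat\beta_kJ_k$. The variance estimator $\hat V$ is the first term of (2) evaluated at $\hat\beta$.

As usual, an estimator is *regular* if its centered limit distribution is unchanged by $n^{-1/2}$ perturbations of the law. The perturbations run along paths that satisfy (M), are differentiable in quadratic mean, and keep $\mathbb E_aY^2$ bounded.

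**Theorem 1.** *The following hold for every law satisfying (M) and every randomization scheme satisfying (R).*

*(a) The estimator $\hat\Delta$ is regular, $\sqrt n(\hat\Delta-\Delta)\xrightarrow{d}N(0,V_M)$, and $\hat V\xrightarrow{p}V_M$.*

*(b) The limit distribution of any regular estimator of $\Delta$ is a convolution of $N(0,V_M)$ with another distribution.*

No working model or smoothness condition is needed. When $V_M>0$, the interval $\hat\Delta\pm z_{\alpha/2}(\hat V/n)^{1/2}$ is asymptotically valid under all these schemes. A shorter interval must give up validity.

**Corollary 1.** *Under simple randomization, suppose that an estimator is asymptotically linear at some law, with variance smaller than $V_M$. Then there are contiguous sequences of laws satisfying (M) along which the limiting coverage of its Wald interval is arbitrarily close to zero.*

## 3 Relative Efficiency

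### 3.1 Variance Formulas

Call a law a *reference law* if $C$ is independent of $\{X,O(a)\}$ and the law of $\{X,O(a)\}$ is the same in both arms. All the competing methods are valid at such a law. Ratios of their variances there are Pitman efficiencies, which compare the sample sizes needed to detect small effects. At a reference law we write $\mathcal F=\mathcal F_0=\mathcal F_1$.

For a function $r$ on $[0,\tau]$, define
$$\mathcal V(r)=\frac1{\pi_0\pi_1}\left[\mathbb E\operatorname{Var}(Y\mid X)+\int_0^\tau r(u)\,d\{1/G(u)\}\right].$$

We compare $V_M$ with two benchmarks. The first is
$$V_F=\mathcal V(r_F),\qquad r_F(u)=\mathbb E\operatorname{Var}(Y\mid X,H_u).$$
This is the familiar efficiency bound when censoring is assumed independent of the outcome given $X$ (Robins and Rotnitzky, 1992; Tsiatis, 2006).

The second, $V_S$, is the infimum of the variances of the influence functions $\Lambda\{f-g(X)\}$ with $f\in\mathcal F$. These describe covariate-free estimators augmented by functions of $X$ alone. Under simple randomization, the estimator of Sun et al. (2024) with covariates $X$ has variance at least $V_S$, even if its linear regression is replaced by the true conditional mean.

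**Theorem 2.** *At every reference law, $V_M=\mathcal V(r_M)$ and $V_S=\mathcal V(r_S)$, where*
$$r_M(u)=\inf_{\xi,g}\mathbb E\{Y-\xi(H_u)-g(X)\}^2,\qquad r_S(u)=\mathbb E\operatorname{Var}(Y\mid H_u),$$
*and the infimum is over square-integrable functions. In particular, $V_F\le V_M\le V_S$.*

The three variances differ only in how the area of a subject censored at $u$ may be predicted. Adjustment for $X$ alone permits prediction from the history. Adjustment for $(X,C)$ also permits an additive term in $X$. Only interactions between covariates and history require the additional assumption.

### 3.2 Results

These interactions are present even for a single event, since covariates predict the future of a survivor but not of a subject who has died. We bound their value in two settings.

- **Case 1 (single event).** The outcome is one event time, as for the RMST. Its joint distribution with $X$ is arbitrary.
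- **Case 2 (recurrent events with death).** Given $X$, a frailty $\nu\ge0$ and the death time $D$ are independent, with arbitrary distributions and $\mathbb E(\nu^2\mid X)<\infty$. Given $(X,\nu,D)$, events follow a Poisson process with intensity $\nu\lambda_X(u)\mathbb I(u\le D)$. The function $\lambda_X$ is integrable and nonincreasing in $u$, and depends on $X$ arbitrarily.

**Theorem 3.** *In the following statements, infima are over reference laws for which the denominator is positive.*

*(a) If $(\tau-t)/G(t)$ is nonincreasing on $[0,\tau]$, then every reference law in Case 1 or Case 2 satisfies*
$$V_F\le V_M\le\tfrac43V_F.$$

*(b) The constant $4/3$ cannot be reduced. It is approached in Case 1 with uniformly distributed $C$ and finitely many covariate values.*

*(c) For arbitrary $G$, define*
$$\rho=\sup_{0\le t\le s<\tau}\frac{(\tau-s)^2/G(s)}{(\tau-t)^2/G(t)}.$$
*The infimum of $V_F/V_M$ over Case 1 lies between $1/(4\rho)$ and $4/\rho$.*

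*(d) Over all recurrent event processes with a terminal event, the infimum of $V_F/V_M$ is $G(\tau)$.*

*(e) If $G(\tau)<1$, the infimum of $V_F/V_S$ is zero, already in Case 1.*

The condition in (a) holds whenever $G$ is concave on $[0,\tau]$. It therefore holds for every window with $G(\tau)>0$ if the enrollment rate is constant or declining, however few subjects reach $\tau$.

Part (c) locates the limit of this phenomenon. Suppose cumulative enrollment grows as the $\gamma$th power of calendar time. If $\gamma\le2$, then $\rho=1$ for every window. If $\gamma>2$, then $\rho\to\infty$ as $\tau$ approaches the length of the trial. Among these patterns, a linear increase in the enrollment rate is the fastest that allows a guarantee uniform in $\tau$.

The proof for Case 1 rests on an explicit derived outcome. Inverse probability weighting gives an observed event at time $t$ the weight $(\tau-t)/G(t)$. We use instead
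$$w(t,c)=\frac{\tau-t}{G(t)}\cdot\frac{2\{G(t)-G(c)\}_+}{G(t)},\tag{3}$$
where $c$ is the subject's scheduled follow-up, even if the subject died earlier. The second factor is twice the fraction of subjects scheduled beyond $t$ whose follow-up is shorter than $c$. This weight does not involve the survival distribution, yet under the condition in (a) it is at least 75% efficient for all survival distributions. It can therefore serve every covariate value at once.

## 4 Examples

### 4.1 Poisson Events

Let $C$ be uniform on $(0,1)$. Suppose there are no deaths and that, given $X$, events follow a Poisson process with constant rate $\lambda_X$. Let this rate have mean $\bar\lambda$ and variance $s^2$.

As $\tau\uparrow1$, the Ghosh–Lin influence function tends to $N^*(C)-\bar\lambda C$. Its conditional mean is $(\lambda_X-\bar\lambda)/2$ given $X$, and $(\lambda_X-\bar\lambda)C$ given $(X,C)$. The best predictor of $Y$ is additive here, so $V_M=V_F$. The limiting variances, multiplied by $\pi_0\pi_1$, are as follows.

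| Analysis under simple randomization | Variance | Value at $\bar\lambda=2$, $s=2$ |
|---|---|---|
| Unadjusted Ghosh–Lin | $\bar\lambda/2+s^2/3$ | $7/3$ |
| Ghosh–Lin, optimally adjusted for $X$ | $\bar\lambda/2+s^2/12$ | $4/3$ |
| Proposed estimator | $\bar\lambda/2$ | $1$ |

Using the entry date enlarges the variance reduction by one third, with no new assumption.

### 4.2 Stratified Permuted Blocks

The entry date also affects whether one variance formula serves all randomization schemes. Let $Z$, a function of $X$ with finitely many values, be the stratum.

**Proposition 1.** *At a reference law, let $\psi(W,H_C)$ be square integrable. Under stratified permuted blocks of fixed size, filled in order of entry,*
$$\operatorname{Var}\Big(n^{-1/2}\sum_{i=1}^n\Lambda_i\psi_i\Big)\longrightarrow\frac{\mathbb E\psi^2-\mathbb E\{\mathbb E(\psi\mid Z,C)^2\}}{\pi_0\pi_1}.$$

Under simple randomization the variance is $\mathbb E\psi^2/(\pi_0\pi_1)$. The two agree if and only if $\mathbb E(\psi\mid Z,C)=0$, whereas adjustment for strata ensures only that $\mathbb E(\psi\mid Z)=0$. In Section 4.1 with $X=Z$, blocking lowers the variance of the linearized statistic in the second row to that of the third row. The usual variance formula does not register this gain. There is no conflict with the invariance result of Ye et al. (2024), which takes assignments to be independent of censoring times given the strata. That premise fails when blocks follow the order of entry.

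### 4.3 Practical Implications

Interactions between prognostic covariates and entry date belong in the adjustment even when prognosis does not change over calendar time. A covariate imbalance among early entrants affects the estimate differently from the same imbalance among late entrants. In the settings of Theorem 3(a), an efficient analysis that keeps to minimal assumptions needs asymptotically at most one third more subjects than one that also assumes conditional independence.

## 5 Discussion

The minimal assumption principle has an exact cost in precision, which is the value of interactions between covariates and event history. For the RMST under constant enrollment, the worst-case efficiency is exactly 3/4. Adjustment that leaves out the entry date can lose arbitrarily more.

These results have limitations. First, censoring times must be known at baseline, so loss to follow-up is not covered. Second, (M) excludes calendar trends in prognosis, as does the unadjusted analysis; see Gasparollo and Stensrud (2026). Third, we have not verified (R) for Pocock–Simon minimization. Fourth, Theorem 1 holds under all alternatives, but Theorems 2 and 3 concern local power, and we do not claim that 3/4 is sharp within Case 2. Finally, the list of contrasts and the choice of $K$ are asymptotic devices. A trial would prespecify a short list, and we have not studied finite-sample performance.

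## References

Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.

Baer, B. R., Strawderman, R. L., and Ertefaie, A. (2023). Causal inference for the expected number of recurrent events in the presence of a terminal event. arXiv:2306.16571.

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Annals of Statistics* 19, 1316–1346.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Claggett, B. L., et al. (2022). Quantifying treatment effects in trials with multiple event-time outcomes. *NEJM Evidence* 1(10).

Cortese, G., and Scheike, T. H. (2022). Efficient estimation of the marginal mean of recurrent events. *Journal of the Royal Statistical Society, Series C* 71, 1787–1821.

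Díaz, I., Colantuoni, E., Hanley, D. F., and Rosenblum, M. (2019). Improved precision in the analysis of randomized trials with survival outcomes, without assuming proportional hazards. *Lifetime Data Analysis* 25, 439–468.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

FDA (2023). *Adjusting for Covariates in Randomized Clinical Trials for Drugs and Biological Products.* Guidance for Industry.

Gasparollo, L., and Stensrud, M. J. (2026). Causal inference with staggered entries and effects that change over calendar time. arXiv:2608.30099.

Ghosh, D., and Lin, D. Y. (2000). Nonparametric analysis of recurrent events and death. *Biometrics* 56, 554–562.

Kim, R. C., Gilbert, B., Zabih, R., Santacatterina, M., and Díaz, I. (2026). Data-adaptive and model-robust covariate adjustment for time-to-event outcomes in stratified randomized trials. arXiv:2604.28047.

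Koul, H., Susarla, V., and Van Ryzin, J. (1981). Regression analysis with randomly right-censored data. *Annals of Statistics* 9, 1276–1288.

Le Cam, L., and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics* 16, 483–520.

Leurgans, S. (1987). Linear models, random censoring and synthetic data. *Biometrika* 74, 301–309.

Lu, X., and Tsiatis, A. A. (2008). Improving the efficiency of the log-rank test using auxiliary covariates. *Biometrika* 95, 679–694.

Robins, J. M., and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

Sun, J., Wang, T., Yi, Y., Ye, T., Shao, J., and Du, Y. (2024). Improve the precision of area under the curve estimation for recurrent events through covariate adjustment. arXiv:2410.24163.

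Tsiatis, A. A. (2006). *Semiparametric Theory and Missing Data.* Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Ye, T., Shao, J., and Yi, Y. (2024). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. *Biometrika* 111, 691–705.

# Supplementary Materials

## A Proof of Theorem 1 and Corollary 1

### A.1 Sums Under the Randomization Scheme

By (R), each observation $(W,I,H_C)$ has the same marginal law as under simple randomization. In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of that law. Let $\mathbb G_n\varphi$ be $\sqrt n$ times the sample mean of $\varphi-\mathbb E\varphi$.

**Lemma 1.** *(i) $\mathbb E(\mathbb G_n\varphi)^2\le\kappa'\|\varphi\|^2$ for a constant $\kappa'$. (ii) Sample means of integrable functions converge in probability to their expectations. (iii) If $\varphi\in L^2$ and $\mathbb E(\varphi\mid W,I)=\mathbb E(\varphi\mid W)$, then $\mathbb G_n\varphi\xrightarrow{d}N(0,\operatorname{Var}\varphi)$.*

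*Proof.* Use the orthogonal decomposition
$$\varphi=\mathbb E(\varphi\mid W)+(I-\pi_1)d(W)+e,\qquad\mathbb E(e\mid W,I)=0.\tag{4}$$
The first terms are independent across subjects. By (R), the sum of the second terms has second moment at most $n\kappa\,\mathbb Ed^2\le n\kappa\|\varphi\|^2/(\pi_0\pi_1)$. The third terms are independent and centered given all the $(W_i,I_i)$. This proves (i), and (ii) follows by truncation.

In (iii) we have $d=0$. By (ii), the average conditional variance of the $e_i$ tends to $\mathbb Ee^2$. The conditional Lindeberg sum has mean $\mathbb E\{e^2\mathbb I(|e|>\delta\sqrt n)\}\to0$. Hence $n^{-1/2}\sum_ie_i$ is conditionally asymptotically $N(0,\mathbb Ee^2)$. The sum of the first terms is a function of the conditioning variables and obeys the ordinary central limit theorem, so the two limits are independent. ∎

### A.2 The Efficient Influence Function

Let $\varphi^*$ be the residual of $\varphi_0$ after projection onto the closed span of $\{\varphi_k:k\ge1\}$. Let $h_a(W,H_C)$ be its value when $I=a$.

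Orthogonality to the contrasts between arms gives
$$\mathbb E_1(h_1\mid W)=\mathbb E_0(h_0\mid W).\tag{5}$$
By (M), every $\varphi_k$ with $k\ge0$ has mean zero given $C$, and hence so does $\varphi^*$. With (5), this gives $\mathbb E_a(h_a\mid C)=0$.

Put $\eta_a(O)=\mathbb E_a(h_a\mid O,\,C\ge\tau)$, which is centered and square integrable. Orthogonality to the contrasts between cohorts now reads
$$\mathbb E_a(h_a\xi1_B)=Q(B)\,\mathbb E_a(\eta_a\xi)=\mathbb E_a(\eta_a\xi1_B).$$
The events $\{\xi=1,\,C\in B\}$ form a $\pi$-system that generates $\mathcal G=\sigma(C,H_C)$ and contains a sequence increasing to the whole space. Therefore
$$\mathbb E_a(h_a\mid\mathcal G)=\mathbb E_a(\eta_a\mid\mathcal G).\tag{6}$$

For $f_a\in\mathcal F_a$ and square-integrable $g$, consider
$$\varphi=\frac I{\pi_1}(f_1-U_1)-\frac{1-I}{\pi_0}(f_0-U_0)-\Lambda g(W).\tag{7}$$
By (6) and (M), $\mathbb E_a(f_ah_a)=\mathbb E_a(f_a\eta_a)=\mathbb E_a(Y\eta_a)$. With (5), it follows that $\langle\varphi,\varphi^*\rangle=\mathbb E_1(Y\eta_1)-\mathbb E_0(Y\eta_0)$ for every $\varphi$ of the form (7).

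Each finite combination $\varphi_0-\sum_k\beta_k\varphi_k$ has the form (7), and $\varphi^*$ is a limit of such combinations. Thus
$$\langle\varphi,\varphi^*\rangle=\mathbb E_1(Y\eta_1)-\mathbb E_0(Y\eta_0)=\|\varphi^*\|^2.\tag{8}$$
By the Cauchy–Schwarz inequality, $\|\varphi^*\|^2$ is the infimum of $\|\varphi\|^2$ over (7). For fixed $f_0$ and $f_1$, the best $g$ removes the middle term of (4), and what remains is the bracket in (1). Hence $\|\varphi^*\|^2=V_M$.

### A.3 A Least Favorable Path

We construct a path within (M) whose score is $\varphi^*$. The score may be unbounded, and truncating it breaks the constraints of the model. We show that the constraints can be restored without changing the score.

Let $P_a$ be the law of $(X,C,O)$ obtained by drawing $\{C,O(a)\}$ from its true law and then drawing $X$ from its true conditional law given $\mathcal G$. This leaves the observed-data law, (M), and $U_a$ unchanged. Under $P_a$, $X$ and $O$ are independent given $\mathcal G$. By (6), the function $s_a=h_a+\eta_a-\mathbb E_a(\eta_a\mid\mathcal G)$ then satisfies
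$$\mathbb E(s_a\mid W,H_C)=h_a,\qquad\mathbb E(s_a\mid C,O)=\eta_a(O).$$
Consequently, the signed measures $(1+\varepsilon s_a)P_a$ have equal $W$-marginals, by (5). Their $(C,O)$-marginals are $Q\otimes(1+\varepsilon\eta_a)P_a^O$, where $P_a^O$ is the law of $O(a)$.

For a probability measure $P$ and a centered $s\in L^2(P)$, let $P[\varepsilon s]$ be the probability measure proportional to $\{1+\varepsilon s\,\mathbb I(|\varepsilon s|\le1)\}P$. By dominated convergence, this path is differentiable in quadratic mean with score $s$. Its total variation distance from $(1+\varepsilon s)P$ is $o(\varepsilon^2)$, because
$$\mathbb E\{|\varepsilon s|\,\mathbb I(|\varepsilon s|>1)\}\le\varepsilon^2\,\mathbb E\{s^2\,\mathbb I(|\varepsilon s|>1)\}=o(\varepsilon^2).$$

Start from $P_a[\varepsilon s_a]$ and make two corrections.

1. Replace its $(C,O)$-marginal by $Q\otimes P_a^O[\varepsilon\eta_a]$, keeping the conditional law of $X$. This restores (M) and changes the law by $o(\varepsilon^2)$ in total variation.
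2. The two $W$-marginals now share the $C$-marginal $Q$ and differ by $o(\varepsilon^2)$. Take a maximal coupling of their conditional laws of $X$ given $C$, and use it to redraw $X$ in arm 1. This makes the $W$-marginals equal, leaves $(C,O)$ unchanged, and alters $X$ with probability $o(\varepsilon^2)$.

Taking the two potential outcomes independent given $W$ now yields a law in the model.

Squared Hellinger distance is at most a constant times total variation distance, so the corrected paths still have scores $s_a$. Differentiability in quadratic mean passes to the law of a statistic, with the score replaced by its conditional expectation (Le Cam and Yang, 1988). The observed-data score is therefore $\varphi^*$. Along the path $\mathbb E_aY^2$ is bounded, and by (8) the derivative of $\Delta$ at zero is $V_M$.

### A.4 The Lower Bound

Consider a differentiable path in the model with observed-data score $h$. The two arms share the law of $W$, so $h$ satisfies the hypothesis of Lemma 1(iii). The assignment rule cancels from the likelihood ratio, which is therefore a product over subjects.

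The usual expansion of this product (van der Vaart, 1998, proof of Theorem 7.2) uses independence only for the variance bound, law of large numbers, and central limit theorem supplied by Lemma 1. At $\varepsilon=t/\sqrt n$, the log likelihood ratio is thus
$$t\,\mathbb G_nh-t^2\|h\|^2/2+o_p(1).\tag{9}$$

Hájek's convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that, under (9) with $h\ne0$, the limit law of a regular estimator has a centered normal factor with variance $\dot\Delta^2/\|h\|^2$. Here $\dot\Delta$ is the derivative of $\Delta$ along the path. For the path of Section A.3, this variance is $V_M$. This proves Theorem 1(b), which is trivial if $V_M=0$.

For Corollary 1, let $\varphi$ be the influence function of the estimator. Along the same path, Le Cam's third lemma shows that its scaled error tends to
$$N\big(t\{\langle\varphi,\varphi^*\rangle-V_M\},\,\|\varphi\|^2\big).$$
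Since $\langle\varphi,\varphi^*\rangle\le\|\varphi\|V_M^{1/2}<V_M$, the limiting coverage tends to zero as $t\to\infty$. ∎

### A.5 Attainment

Lemma 1 gives $\sqrt n(\tilde\Delta-\Delta)=\mathbb G_n\varphi_0+o_p(1)$. Each $J_k$ is a polynomial of degree at most two in at most four sample means of uniformly bounded variables, and it vanishes at their expectations. By Lemma 1(i),
$$\sup_k\mathbb E\big|\sqrt nJ_k-\mathbb G_n\varphi_k\big|=O(n^{-1/2}),\qquad\sup_k\mathbb E\big|\sqrt nJ_k\big|=O(1).\tag{10}$$

Call a quantity *negligible* if it is $O_p(K^jn^{-1/2})$ for some fixed $j$. Let $\Sigma=(\langle\varphi_k,\varphi_l\rangle)_{1\le k,l\le K}$ and $b=(\langle\varphi_k,\varphi_0\rangle)_{1\le k\le K}$. Let $\hat\Sigma$ and $\hat b$ be their sample versions based on the $\hat\varphi_k$.

The $\varphi_k$ with $k\ge1$ are uniformly bounded, and $\varphi_0\in L^2$. The only estimated denominators are proportions of fully followed subjects, which have positive limits. Lemma 1(i) and a union bound therefore show that $\hat\Sigma-\Sigma$ and $\hat b-b$ are negligible.

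We have $\hat\beta=(\hat\Sigma+K^{-1}\mathrm{Id})^{-1}\hat b$. Define $\beta$ in the same way from $\Sigma$ and $b$. Both inverses have norm at most $K$, so $\hat\beta-\beta$ is negligible and $|\beta|=O(K^{3/2})$. With (10), this gives
$$\sqrt n(\hat\Delta-\Delta)=\mathbb G_n\varphi^{(n)}+o_p(1),\qquad\varphi^{(n)}=\varphi_0-\sum_{k=1}^K\beta_k\varphi_k.$$

The vector $\beta$ minimizes the population version of (2). Comparing it with any fixed, finitely supported vector shows that $\limsup\|\varphi^{(n)}\|^2\le V_M$. By the Pythagorean identity, $\|\varphi^{(n)}-\varphi^*\|\to0$. Lemma 1 and (5) then yield
$$\sqrt n(\hat\Delta-\Delta)=\mathbb G_n\varphi^*+o_p(1)\xrightarrow{d}N(0,V_M).$$
Likewise,
$$\hat V=\frac1n\sum_i\hat\varphi_{0i}^2-2\hat\beta^T\hat b+\hat\beta^T\hat\Sigma\hat\beta=\|\varphi^{(n)}\|^2+o_p(1)\xrightarrow{p}V_M.$$

Finally, take any path in the definition of regularity, with score $h$. The population version of each $J_k$ vanishes along the path, and differentiating it gives $\langle\varphi_k,h\rangle=0$. Differentiating $U_a=\mathbb E_a(Y1_{B_0})/G(\tau)$, as the bounded second moments permit, gives $\dot\Delta=\langle\varphi_0,h\rangle=\langle\varphi^*,h\rangle$. By Lemma 1(iii), $\mathbb G_n\varphi^*$ and $\mathbb G_nh$ are jointly asymptotically normal. Regularity follows from (9) and Le Cam's third lemma. ∎

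## B Proof of Theorem 2

At a reference law, choosing $f_0=f_1$ removes the last term of (1). Hence
$$\pi_0\pi_1V_M=\inf_{f\in\mathcal F}\int\|f(\cdot,c)\|_X^2\,dQ(c),\qquad\|\xi\|_X^2=\mathbb E\operatorname{Var}\{\xi(O)\mid X\}.\tag{11}$$
Form a Hilbert space from the square-integrable functions of $O$ by taking the quotient and completion under this seminorm. Let $\Pi_u$ be the projection onto the closure of the functions of $H_u$. These projections increase from $\Pi_0=0$ to the identity $\Pi_\tau$, and $\|Y-\Pi_uY\|_X^2=r_M(u)$.

Fix a grid $0=t_0<\dots<t_k=\tau$, and put $\delta_j=1/G(t_j)-1/G(t_{j-1})$.

*Lower bound.* Let $\Gamma_j=\Pi_{t_j}-\Pi_{t_{j-1}}$. For $f\in\mathcal F$ we have $\Gamma_jf(\cdot,c)=0$ when $c\le t_{j-1}$, and $\int\Gamma_jf(\cdot,c)\,dQ(c)=\Gamma_jY$. The Cauchy–Schwarz inequality and summation by parts give
$$\int\|f(\cdot,c)\|_X^2\,dQ(c)\ge\sum_{j=1}^k\frac{\|\Gamma_jY\|_X^2}{G(t_{j-1})}=\|Y\|_X^2+\sum_{j=1}^k\delta_j\,r_M(t_j).$$

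*Upper bound.* Take square-integrable functions $\xi_j$ of $H_{t_j}$, with $\xi_0=0$ and $\xi_k=Y$. Then
$$f(O,c)=\sum_{j=1}^k(\xi_j-\xi_{j-1})\frac{\mathbb I(c\ge t_j)}{G(t_j)}$$
belongs to $\mathcal F$. Expanding the square and using $1/G(t_j\wedge t_l)=1+\sum_{i\le j\wedge l}\delta_i$ gives
$$\int\|f(\cdot,c)\|_X^2\,dQ(c)=\|Y\|_X^2+\sum_{j=1}^k\delta_j\|Y-\xi_{j-1}\|_X^2.$$
Each $\|Y-\xi_{j-1}\|_X^2$ can be made arbitrarily close to $r_M(t_{j-1})$.

Since $r_M$ is monotone and $1/G$ is continuous, both bounds tend to $\pi_0\pi_1\mathcal V(r_M)$ as the grid is refined.

For $V_S$, the identity $\mathbb E(f\mid O,X)=Y$ gives
$$\mathbb E\{f-g(X)\}^2=\operatorname{Var}f-\operatorname{Var}Y+\mathbb E\{Y-g(X)\}^2.$$
Subtracting $\mathbb E(f\mid C)-\mathbb EY$ keeps $f$ in $\mathcal F$, so $\inf\operatorname{Var}f=\inf\mathbb E\operatorname{Var}(f\mid C)$. The argument above with constant $X$ shows that this infimum is $\operatorname{Var}Y+\int_0^\tau r_S\,d(1/G)$. Minimizing over $g$ completes the proof. ∎

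## C Proof of Theorem 3

### C.1 Reduction to Pairs

Write $|\cdot|_Q$ for the norm of $L^2(Q)$. The quantity $\pi_0\pi_1V_F$ is the average over $X$ of
$$v=\operatorname{Var}Y+\int_0^\tau\mathbb E\operatorname{Var}(Y\mid H_u)\,d\{1/G(u)\},\tag{12}$$
with all moments conditional on $X$. By (11), to prove $V_M\le AV_F$ it suffices to find one $f\in\mathcal F$ such that
$$\int\operatorname{Var}f(O,c)\,dQ(c)\le Av\tag{13}$$
conditionally on each value of $X$. We suppress this conditioning when proving (13).

Truncate $D$ at $\tau$, let $D'$ be an independent copy, and put $S(u)=\mathbb P(D\ge u)$.

**Lemma 2.** *For every bounded $h$,*
$$\frac12\,\mathbb E\,\frac{\{h(D)-h(D')\}^2}{G(D\wedge D')}\le\operatorname{Var}h(D)+\int_0^\tau S(u)\operatorname{Var}\{h(D)\mid D\ge u\}\,d\{1/G(u)\}.$$

*Proof.* Substitute $1/G(D\wedge D')=1+\int_0^\tau\mathbb I(D\ge u,D'\ge u)\,d\{1/G(u)\}$. The left side then equals the right side with $S(u)^2$ in place of $S(u)$. ∎

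### C.2 Case 1 of Part (a), and the Lower Bound in Part (c)

Let $D$ denote the single event time, so that $Y=\tau-D$. Let $\tilde G\le G$ be positive and nonincreasing on $[0,\tau)$. Define
$$w_t(c)=2(\tau-t)\frac{\{\tilde G(t)-G(c)\}_+}{\tilde G(t)^2},\qquad w_\tau=0.$$
Since $G(C)$ is uniform on $(0,1)$, we have $\int w_t\,dQ=\tau-t$. Also $w_t(c)=0$ for $c\le t$. Thus $f=w_D(c)$ belongs to $\mathcal F$.

For $t<t'<\tau$, put $\theta=(\tau-t')/(\tau-t)$ and $r=\tilde G(t')/\tilde G(t)$. Integration gives
$$|w_t|_Q^2=\frac{4(\tau-t)^2}{3\tilde G(t)},\qquad\int w_tw_{t'}\,dQ=\frac{(\tau-t)(\tau-t')}{\tilde G(t)}\Big(2-\frac{2r}3\Big).$$
Therefore
$$|w_t-w_{t'}|_Q^2=\frac{4(\tau-t)^2}{3\tilde G(t)}\,q(r),\qquad q(r)=1-3\theta+\theta r+\frac{\theta^2}r.$$
The function $q$ is convex, and
$$q(1)=q(\theta)=(1-\theta)^2,\qquad q(\theta^2)=(2+\theta)(1-\theta)^2.$$

For part (a), take $\tilde G=G$, which gives the weight (3). The hypothesis says that $\theta\le r\le1$. By convexity,
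$$|w_t-w_{t'}|_Q^2\le\frac43\,\frac{(t'-t)^2}{G(t)},\tag{14}$$
and this also holds for $t'=\tau$. The left side of (13) equals $\frac12\mathbb E|w_D-w_{D'}|_Q^2$. Now (14) and Lemma 2 with $h(t)=t$ give (13) with $A=4/3$.

For part (c), take
$$\tilde G(t)=(\tau-t)^2\inf_{t\le s<\tau}\frac{G(s)}{(\tau-s)^2}=\inf_{0<z\le1}\frac{G\{\tau-z(\tau-t)\}}{z^2}.$$
The first expression shows that $G/\rho\le\tilde G\le G$ and that $r\ge\theta^2$. The second shows that $\tilde G$ is nonincreasing. Hence $q(r)\le3(1-\theta)^2$, and (14) holds with $4\rho$ in place of $4/3$. This gives $V_M\le4\rho V_F$.

### C.3 Case 2 of Part (a)

Take $f(O,c)=\int_{[0,c\wedge\tau)}\{(\tau-u)/G(u)\}\,dN^*(u)$. Write $\lambda=\lambda_X$, and for $t\le\tau$ define
$$h(t)=\int_0^t(\tau-u)\lambda(u)\,du,\qquad k_t(c)=\int_0^{t\wedge c}\frac{(\tau-u)\lambda(u)}{G(u)}\,du.$$
We claim that, for $t<t'$,
$$|k_{t'}-k_t|_Q^2\le\frac43\,\frac{\{h(t')-h(t)\}^2}{G(t)}.\tag{15}$$

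First let $\lambda=1$, and put $x=\tau-t$ and $x'=\tau-t'$. Since $(\tau-u)/G(u)\le x/G(t)$ for $u\ge t$,
$$|k_{t'}-k_t|_Q^2=\int_t^{t'}\frac{\tau-u}{G(u)}\{(\tau-u)^2-x'^2\}\,du\le\frac{x(x+2x')(x-x')^2}{3G(t)}\le\frac{(x^2-x'^2)^2}{3G(t)}.$$
This is (15). On $(t,t')$, a general nonincreasing $\lambda$ is a positive mixture of indicators of intervals $(t,t'')$. Minkowski's inequality therefore extends (15) to it.

Put $v_1=\mathbb E\nu\int_0^\tau(\tau-u)^2\lambda(u)S(u)/G(u)\,du$. Conditioning on $(\nu,D)$ gives
$$\int\operatorname{Var}f(O,c)\,dQ(c)=v_1+\frac{\mathbb E\nu^2}2\,\mathbb E|k_D-k_{D'}|_Q^2+\operatorname{Var}(\nu)\,|\mathbb Ek_D|_Q^2.\tag{16}$$

Next, $\mathbb E\operatorname{Var}(Y\mid H_u)$ is at least
$$\mathbb E\operatorname{Var}(Y\mid H_u,\nu)=\mathbb E\nu\int_u^\tau(\tau-s)^2\lambda(s)S(s)\,ds+\mathbb E\nu^2\,S(u)\operatorname{Var}\{h(D)\mid D\ge u\}.$$
Moreover, $\operatorname{Var}Y$ equals this expression at $u=0$ plus $\operatorname{Var}(\nu)\{\mathbb Eh(D)\}^2$. Substituting into (12) and applying Lemma 2 gives
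$$v\ge v_1+\frac{\mathbb E\nu^2}2\,\mathbb E\,\frac{\{h(D)-h(D')\}^2}{G(D\wedge D')}+\operatorname{Var}(\nu)\{\mathbb Eh(D)\}^2.\tag{17}$$

By (15), each term of (16) is at most $4/3$ times the corresponding term of (17). For the last term, use $|\mathbb Ek_D|_Q\le\mathbb E|k_D|_Q$ and (15) with $t=0$. This proves (13) with $A=4/3$.

### C.4 Part (b)

We use laws in which $X$ labels a pair of times $t<t'\le\tau$, and the event time equals each with probability $1/2$. The time $\tau$ stands for no event within the window. Write $f_t(c)$ for the value of $f\in\mathcal F$ when the event time is $t$. Given such a pair,
$$\int\operatorname{Var}f(O,c)\,dQ(c)=\tfrac14|f_t-f_{t'}|_Q^2,\qquad v=\frac{(t'-t)^2}{4G(t)}.\tag{18}$$

Let $C$ be uniform on $(0,m+1)$, and let $\tau=m$. For $j=1,\dots,m$ put $t_j=m+1-j$, so that $G(t_j)=j/(m+1)$. Define
$$\omega_j=\frac1j-\frac j{(j+1)^2}=\frac2{j^2}+O(j^{-3})\quad(2\le j<m),\qquad\omega_m=\frac1m.$$
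For $j=2,\dots,m$, give the pair $(t_j,t_{j-1})$ probability proportional to $1$, and the pair $(t_j,\tau)$ probability proportional to $\omega_j$.

For $f\in\mathcal F$ and $y=m+1-c$, put $F_j(y)=\{f_{t_j}(c)-f_\tau(c)\}/(m+1)$. Then $F_1=0$, $F_j$ vanishes outside $(0,j)$, and $\int F_j\,dy=j-1$. In the rest of this subsection, norms and inner products are those of $L^2(dy)$, and sums run over $j=2,\dots,m$. By (11) and (18),
$$\frac{V_M}{V_F}=\inf_f\frac{\sum_j\{\|F_j-F_{j-1}\|^2+\omega_j\|F_j\|^2\}}{\sum_j\{1/j+\omega_j(j-1)^2/j\}}.\tag{19}$$
The denominator is $3\log m+O(1)$.

To bound the numerator, let $a_j(y)=2y/j^2$ and $b_j(y)=2(1-y/j)$ on $(0,j)$, with both zero elsewhere, and let $a_{m+1}=0$. The choice of $\omega_j$ makes $a_j-a_{j+1}+\omega_jb_j$ equal to the constant $2\omega_j$ on $(0,j)$. Summation by parts gives, for every $f$,
$$\sum_j\{\langle a_j,F_j-F_{j-1}\rangle+\omega_j\langle b_j,F_j\rangle\}=\sum_j2\omega_j(j-1)=4\log m+O(1).$$
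On the other hand,
$$\sum_j\{\|a_j\|^2+\omega_j\|b_j\|^2\}=\frac43\sum_j\Big(\frac1j+j\omega_j\Big)=4\log m+O(1).$$
By the Cauchy–Schwarz inequality, the numerator of (19) is at least $4\log m-O(1)$, uniformly in $f$. With part (a), this shows that $V_M/V_F\to4/3$ as $m\to\infty$.

### C.5 The Remaining Statements

*Upper bound in part (c).* Fix $0<t<s<\tau$, and give the pairs $(t,s)$ and $(t,\tau)$ equal probability. For $f\in\mathcal F$, the function $f_s-f_\tau$ vanishes for $c\le s$ and has $Q$-integral $\tau-s$. Hence
$$|f_t-f_s|_Q^2+|f_t-f_\tau|_Q^2\ge\frac12|f_s-f_\tau|_Q^2\ge\frac{(\tau-s)^2}{2G(s)}.$$
Since $(s-t)^2+(\tau-t)^2\le2(\tau-t)^2$, equation (18) gives
$$\frac{V_M}{V_F}\ge\frac14\,\frac{(\tau-s)^2/G(s)}{(\tau-t)^2/G(t)}.$$
By continuity of $G$, the supremum of the right side is $\rho/4$.

*Part (d).* Since $r_M(u)\le\mathbb E\operatorname{Var}(Y\mid X)$, Theorem 2 gives $V_M\le V_F/G(\tau)$.

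For the converse, fix $0<\varepsilon<\tau/2$ and let $X$ be Bernoulli with mean $\zeta\in(0,1)$. Independently of $X$, half of the subjects die at time $\varepsilon$ without events. The others survive, and have one event at $\tau-\varepsilon$ if $X=1$ and none if $X=0$. Then $Y=\varepsilon X\,\mathbb I(D>\varepsilon)$.

We have $r_F(u)=\varepsilon^2\zeta/4$ for $u\le\varepsilon$, and $r_F(u)=0$ afterwards. For $u\le\tau-\varepsilon$, the history reveals at most the survival indicator, so
$$r_M(u)\ge\min_b\tfrac14\,\mathbb E(\varepsilon X-b)^2=\varepsilon^2\zeta(1-\zeta)/4.$$
It follows that $V_F/V_M\le G(\tau-\varepsilon)/\{(1-\zeta)G(\varepsilon)\}$. Let $\zeta$ and $\varepsilon$ tend to zero.

*Part (e).* Let $D$ be uniform on $(0,\tau)$, and let $X=D$. Then $V_F=0$. Since $r_S(u)>0$ for $u<\tau$ and $G(\tau)<1$, Theorem 2 gives $V_S>0$. ∎

## D Proof of Proposition 1

Put $m(Z,C)=\mathbb E(\psi\mid Z,C)$. The assignments depend only on strata, entry order, and external randomness. Given all the $(Z_i,C_i,I_i)$, the residuals $\psi_i-m(Z_i,C_i)$ are therefore independent and centered. Their contribution to the variance is $(\mathbb E\psi^2-\mathbb Em^2)/(\pi_0\pi_1)$, and they are uncorrelated with the remaining sum $n^{-1/2}\sum_i\Lambda_im(Z_i,C_i)$.

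It remains to show that this sum tends to zero in $L^2$. Choose $m'$ with finitely many steps in $c$ within each stratum, such that $\mathbb E(m-m')^2\le\varepsilon$. A complete block lying within one step contributes zero to $\sum_i\Lambda_im'(Z_i,C_i)$. Only boundedly many blocks are incomplete or cross a step, so that sum is bounded in $n$. By (R), the normalized sum for $m-m'$ has second moment at most $\kappa\varepsilon/(\pi_0\pi_1)^2$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎
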